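# Short proofs of two theorems on finitely determined convex functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give short proofs of the two main theorems of Bachir, Fabre and Tapia-García on finitely determined convex functions. Their optimality theorem concerns a convex function on a convex set qualified at a point $a$. If the function is inf-finitely determined with respect to $a$ and has coordinate derivatives there, then $a$ is a minimizer exactly when these derivatives vanish. We derive this from a single application of Jensen's inequality. Their continuity theorem says that a real-valued convex function on a Banach space with a Schauder basis is finitely determined exactly when it is continuous. We derive this from Baire's theorem, and the implication from finite determination to continuity holds for every biorthogonal system in a Banach space.

**Keywords:** Convex optimization, finitely determined function, biorthogonal system, Jensen's inequality, Baire's theorem.

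**MSC:** 46N10, 46B15, 49J50.

**Contents**

1. Introduction
2. Continuity of finitely determined convex functions
3. The necessary and sufficient condition for a minimum
4. Examples

## 1. Introduction

Fix a real topological vector space $E$ and a *biorthogonal system* $(e_n,e_n^*)_{n\in\mathbb N}$. Thus $e_n\in E$, each $e_n^*$ is a continuous linear form on $E$, and $\langle e_n^*,e_j\rangle=\delta_{nj}$. For $k\in\mathbb N$, put

$$P_k(x)=\sum_{n=0}^k\langle e_n^*,x\rangle e_n .$$

The point $a+P_k(x-a)$ is obtained from $a$ by replacing its first $k+1$ coordinates with those of $x$. The following notions are due to Bachir, Fabre and Tapia-García [2].

**Definition 1.** Let $a\in X\subset E$, with $a+P_k(x-a)\in X$ for all $x\in X$ and $k\in\mathbb N$. A function $f:X\to\mathbb R$ is *finitely determined with respect to $a$* if

$$f(x)=\lim_{k\to\infty}f(a+P_k(x-a))\qquad\text{for all }x\in X,$$

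and *inf-finitely determined with respect to $a$* if

$$f(x)\ge\inf_{k\in\mathbb N}f(a+P_k(x-a))\qquad\text{for all }x\in X.$$

A function on $E$ is *finitely determined* if it is finitely determined with respect to every $a\in E$.

Two results are singled out as main results in [2]: a continuity theorem [2, Theorem 1] and an optimality theorem [2, Theorem 3]. We prove both, with no additional hypothesis. Each proof rests on one observation.

(1) *Continuity.* If $f$ is real-valued and convex on a Banach space, the functions $x\mapsto f(a+P_k(x-a))$ are continuous, because they factor through finite-dimensional spaces. If they converge pointwise to $f$, Baire's theorem bounds $f$ from above on a ball.

The proof in [2] is a gliding hump construction. It uses a lemma on convex functions on direct sums to carry a discontinuity into every tail subspace, selects block vectors by induction, and sums them using the uniform boundedness of the basis projections. None of these steps is needed here, and neither is the basis.

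(2) *Optimality.* If $y=a+\sum_{n=0}^kc_ne_n$ and $t>0$, then $a$ is a convex combination of $y$ and the points $a-tc_ne_n$, and the weight of $y$ is of order $t$ as $t\downarrow0$. If the coordinate derivatives at $a$ vanish, the values of $f$ at the other points are $f(a)+o(t)$. Jensen's inequality then forces $f(y)\ge f(a)$.

The proof in [2], like that of its precursor by Bachir and Fabre [1, Theorem 1], introduces auxiliary functions on the sets $P_k(X)$ and uses that $P_k(a)$ is interior to $P_k(X)$ in $P_k(E)$. It then cites the theorem that, in finite dimension, a convex function with partial derivatives at an interior point is Fréchet differentiable there, and concludes by the first-order criterion for a minimum. Our proof uses neither of these two results, and no topology on $E$.

The tools are classical. The category argument in (1) is that of the Banach–Steinhaus theorem. Its version for families of continuous convex functions is known, see Kosmol [5] and Cobzaş [4]. Our contribution there is only to notice that it applies, and we write out the argument in full.

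Observation (2) is a compression of the textbook proofs of the differentiability theorem just mentioned, see [6, Chapter IV] and [7, Theorem 25.2]. One such proof establishes the existence and sublinearity of one-sided directional derivatives. Another bounds the increment of $f$ from above by averaging over the coordinate axes, and from below by reflection. A third use of convexity is then needed to reach a global minimum. We replace these three inequalities with one, and never consider a derivative in a direction other than the $e_n$.

All numbering and comparisons refer to the preprint version of [2]; we have not had access to the text of the journal version.

Section 2 treats continuity and Section 3 treats optimality. They can be read independently. Section 4 gives two examples concerning the hypotheses.

**Notation.** We write $\mathbb N=\{0,1,2,\dots\}$. In a normed space, $B(z,r)$ is the open ball with centre $z$ and radius $r$.

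## 2. Continuity of finitely determined convex functions

We use Baire's theorem in the following form: *if a nonempty complete metric space is a countable union of closed sets, then one of them contains an open ball.*

We also need the standard lemma below, which goes back to Bernstein and Doetsch [3]. Both of its assertions are taken for granted in [2]. We include the usual proof for completeness.

**Lemma 1.** *Let $Y$ be a normed space and $g:Y\to\mathbb R$ a convex function. If $g$ is bounded from above on some open ball, then $g$ is continuous. In particular, $g$ is continuous if $Y$ is finite-dimensional.*

*Proof.* Suppose that $g\le m$ on $B(z,2r)$, and fix $a\in Y$. For $\|u\|<r$, the point $a+u$ is the midpoint of $z+2u$ and $2a-z$, so

$$g(a+u)-g(a)\le C:=\tfrac12\big(m+g(2a-z)\big)-g(a).$$

If $0<t\le1$ and $\|h\|<tr$, convexity gives $g(a\pm h)-g(a)\le tC$. Since also $g(a)-g(a+h)\le g(a-h)-g(a)$, we get $|g(a+h)-g(a)|\le tC$. Hence $g$ is continuous at $a$.

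If $Y$ is finite-dimensional, take a simplex with nonempty interior. On it, $g$ is at most its largest value at a vertex. $\square$

Part (ii) of the next theorem is [2, Theorem 1].

**Theorem 1.** *Let $E$ be a Banach space with a biorthogonal system $(e_n,e_n^*)$, and let $f:E\to\mathbb R$ be convex.*

(i) *If $f$ is finitely determined with respect to some $a\in E$, then $f$ is continuous.*

(ii) *If $(e_n)$ is a Schauder basis of $E$, then $f$ is finitely determined if and only if it is continuous.*

*Proof.* (i) By Lemma 1, $f(a+\cdot)$ is continuous on the finite-dimensional space $P_k(E)$. As each $P_k$ is continuous, the sets

$$F_m=\bigcap_{k\in\mathbb N}\{x\in E: f(a+P_k(x-a))\le m\},\qquad m\in\mathbb N,$$

are closed. They cover $E$, because a convergent real sequence is bounded. By Baire's theorem, some $F_m$ contains an open ball. Letting $k\to\infty$ shows that $f\le m$ on $F_m$, so $f$ is continuous by Lemma 1.

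(ii) For a Schauder basis, $a+P_k(x-a)\to x$ for all $a,x\in E$. Hence every continuous function is finitely determined. The converse follows from (i). $\square$

The characterization of Schauder bases in [2, Corollary 2], obtained there through Fenchel conjugates, also has a direct proof. The span of $(e_n)$ need not be assumed dense.

**Corollary 1.** *Let $E$ be a Banach space with a biorthogonal system $(e_n,e_n^*)$. Finite determination and continuity are equivalent for real-valued convex functions on $E$ if and only if $(e_n)$ is a Schauder basis of $E$.*

*Proof.* The "if" part is Theorem 1(ii). For the converse, fix $x\in E$. The continuous convex function $y\mapsto\|y-x\|$ is finitely determined with respect to $0$. Evaluating at $y=x$ gives $\|P_k(x)-x\|\to0$. So $x$ has an expansion along $(e_n)$, and applying the forms $e_n^*$ shows that its coefficients are unique. $\square$

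## 3. The necessary and sufficient condition for a minimum

We keep the hypotheses of [2, Definitions 2 and 3].

**Definition 2.** A set $X\subset E$ is *qualified at* $a\in X$ if:

- (Q1) for each $n\in\mathbb N$, we have $a+te_n\in X$ whenever $|t|$ is small enough, depending on $n$;
- (Q2) $a+P_k(x-a)\in X$ for all $x\in X$ and $k\in\mathbb N$.

A function $f:X\to\mathbb R$ is then *differentiable at $a$ in the directions $(e_n)$* if, for each $n$, the function $t\mapsto f(a+te_n)$ has a two-sided derivative at $0$. This derivative is denoted by $f'(a;e_n)$.

The following statement is [2, Theorem 3].

**Theorem 2.** *Let $E$ be a topological vector space with a biorthogonal system $(e_n,e_n^*)$, and let $X\subset E$ be a convex set qualified at $a\in X$. Let $f:X\to\mathbb R$ be convex, inf-finitely determined with respect to $a$, and differentiable at $a$ in the directions $(e_n)$. The following are equivalent:*

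(a) $f(a)=\inf_{x\in X}f(x)$;

(b) $f'(a;e_n)=0$ *for all* $n\in\mathbb N$.

*Proof.* (a)$\Rightarrow$(b). The function $t\mapsto f(a+te_n)$ is defined near $0$ and is minimal at $0$, so its derivative there vanishes.

(b)$\Rightarrow$(a). Fix $x\in X$ and $k\in\mathbb N$, and write

$$y=a+P_k(x-a)=a+\sum_{n=0}^kc_ne_n .$$

By (Q2), $y\in X$. By (Q1), the $k+1$ points $a-tc_ne_n$ lie in $X$ for small $t>0$. Moreover,

$$(t+k+1)\,a=t\,y+\sum_{n=0}^k(a-tc_ne_n).$$

Jensen's inequality and (b) give, as $t\downarrow0$,

$$(t+k+1)f(a)\le t f(y)+\sum_{n=0}^kf(a-tc_ne_n)=tf(y)+(k+1)f(a)+o(t). \tag{$*$}$$

Cancel $(k+1)f(a)$, divide by $t$ and let $t\downarrow0$. This yields $f(a)\le f(y)$. Since $k$ was arbitrary,

$$f(a)\le\inf_{k\in\mathbb N}f(a+P_k(x-a))\le f(x).\qquad\square$$

*Remark 1.* The limit in $(*)$ is taken with $x$ and $k$ fixed. Only finitely many error terms are added, so no uniformity in $n$ is required, either in (Q1) or in the derivatives.

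*Remark 2.* The same proof applies if $f$ takes values in $\mathbb R\cup\{+\infty\}$ and $f(a)$ is finite. Under (b), the values $f(a-tc_ne_n)$ are finite for small $t$, and the inequality $f(a)\le f(y)$ is trivial when $f(y)=+\infty$.

## 4. Examples

Two standard examples show that the hypotheses which drive the proofs, completeness in Theorem 1 and the existence of two-sided derivatives in Theorem 2, cannot simply be omitted.

*Example 1.* Let $E=c_{00}$ be the space of finitely supported sequences, with the supremum norm and the canonical biorthogonal system. For $a,x\in E$, we have $a+P_k(x-a)=x$ for all large $k$, so every function on $E$ is finitely determined. The linear form $f(x)=\sum_n nx_n$ is nevertheless discontinuous, since $\|e_n\|=1$ and $f(e_n)=n$. Thus Theorem 1 does not extend to all normed spaces.

*Example 2.* Let $X=E=c_0$, with its canonical basis, and let

$$f(x)=|x_0-x_1|+\tfrac12(x_0+x_1).$$

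This function is convex and continuous, hence finitely determined. It satisfies $f(te_n)\ge0=f(0)$ for all $t\in\mathbb R$ and $n\in\mathbb N$, but $f(-e_0-e_1)=-1$. So minimality along every coordinate axis does not imply minimality. Here $f'(0;e_0)$ and $f'(0;e_1)$ do not exist, and the $o(t)$ estimate in $(*)$ fails.
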